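# A log-squared law fixes what polynomial readout of a mask-multiplexed squeezed-light reservoir can resolve

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir that writes its input into the phase of a parametric pump is universal when its polynomial readout has unrestricted order. We determine how much order it needs, in the setting of Soh's charge selection rule: noiseless features, uniform error and arbitrary finite ensembles of input masks. At any fixed squeezing within the stability guard and any fixed injective encoding, the worst error of order-$D$ readout on functions of the last $L$ inputs that are 1-Lipschitz in the maximum norm is $\Theta(\min\{1,\log^2(2L)/D\})$. At a fixed small error, the memory horizon is therefore $\exp\Theta(\sqrt D)$, against $O(D)$ for displacement encoding. The matching bounds extend to every fading-memory weighting and concave modulus of continuity. The lower bound holds for zero-mean Gaussian registers of any size whose squeezers share the data phase, and an explicit detector of signal fades witnesses it. Both bounds rest on the running charge of a Fourier character, which also corrects the published description of the reachable class. The law concerns readout order and gives no efficient bound on masks or shots.

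## I. Introduction

A reservoir computer learns by fitting a readout to the response of a fixed dynamical system. Its natural targets are the fading-memory functionals [2], and Gaussian optical reservoirs can approximate all of them [3]. A density theorem leaves a basic question open: *what readout order is needed for a task that depends on $L$ past inputs?*

Soh [1] recently analysed reservoirs that encode data in the orientation of a squeezer. He showed that a conserved charge confines order-$D$ readout to the Fourier sectors $|q|\le D$. He also proved universality along weak-squeezing families and an explicit gap for characters of charge $D+1$. His universality construction uses one feature factor per unit of Fourier weight, so it spends order at least $L$ on a term involving $L$ inputs. His gap decays exponentially in $D$ and does not depend on $L$. Other recent limits concern the capacity of linear readouts, either for linear dynamics [4] or under finite measurement resources [5,6]. They do not determine the order required.

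We answer the question up to constant factors. With a free choice of mask ensemble, order $\log^2(2L)/\varepsilon$ suffices to approximate every 1-Lipschitz function of $L$ inputs to a small error $\varepsilon$. No choice of masks, squeezing or register size reduces this by more than a constant factor. More generally, order $D$ resolves the input at lag $t$ to a precision of about $(\log t)^2/D$, simultaneously at all lags (Theorem 1).

The selection rule alone cannot give this law, because the sectors $|q|\le D$ approximate these targets to $O(1/D)$ for every $L$. The binding constraint is that the charge accumulated *up to each intermediate time* is at most $D$. Soh notes this confinement for individual walks, but his definition of admissible patterns omits it. As a result, the equality in his Theorem 1(I) fails as stated (Sec. II B 1).

In outline, bounded running charge is a band limit on each increment of the input. The readout must recover the input from blurred increments without letting the blur accumulate. For the upper bound we correlate the blur along a binary tree. For the lower bound we construct two input sources with identical order-$D$ statistics, one of which never fades while the other usually does.

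Several ingredients have precedents. Squares of band-limited functions are the classical kernels for multivariate Jackson theorems [7]. The tree is the binary mechanism of private continual counting [8], whose error was recently proved optimal [9]. Those lower bounds concern private randomized algorithms and are not used here. Our final amplification step follows the one-sided approximation method for AND–OR functions [10]. The new ingredient in the lower bound is an analytic disc adapted to running charge (Lemma 4).

## II. Results

### A. The machine

We index inputs by lag and normalize them, so a history is $x=(x_0,x_1,\dots)\in\mathcal U=[-1,1]^{\mathbb N}$. The space $\mathcal U$ has the product topology. All distances and closures are uniform in $C(\mathcal U)$.

The squeeze angle at lag $t$ is $\theta_t=\varphi_t+ax_t$. Here $\varphi$ is the mask and $a\in(0,\pi)$ is the encoding depth, written $\beta s_{\max}$ in [1].

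The single loop of [1] has state $v=(m,\bar m,J)$, where $m=\langle\hat a^2\rangle$ and $J=\langle\hat a^\dagger\hat a\rangle+\frac12$. One symbol maps $v$ to $T(\theta)v+b$, with

$$
T(\theta)=e^{i\theta Q}T(0)e^{-i\theta Q},\qquad Q=\operatorname{diag}(1,-1,0),\qquad b=\Big(0,0,\frac{1-\eta}{2}\Big)^{\!\top},
$$

$$
T(0)=\eta\begin{pmatrix}\cosh^2r&\sinh^2r&-\sinh2r\\ \sinh^2r&\cosh^2r&-\sinh2r\\ -\frac12\sinh2r&-\frac12\sinh2r&\cosh2r\end{pmatrix}.\tag{1}
$$

Throughout, $\eta>0$ and $r>0$ are fixed and satisfy the stability guard $\eta e^{2r}<1$. The features are the stationary values of $m$ and $\bar m$ at all lags.

The reachable class $\mathcal A_D$ is the closure of the polynomials of total degree at most $D$ in finitely many features, drawn from finitely many masks.

Our lower bounds cover more general hardware. A *covariant machine* has a finite state vector and a diagonal matrix $Q$ with entries in $\{-1,0,1\}$. The symbol at lag $t$ acts by

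$$
v\longmapsto e^{iax_tQ}A_te^{-iax_tQ}v,\tag{2}
$$

where the matrices $A_t$ do not depend on the input. A feature is a component of the final state of a finite run started from a fixed vector in $\ker Q$, or a uniform limit of such components. Extra components can hold the constant $1$ and values recorded earlier, so the loop is an example.

Another example is a zero-mean Gaussian register built from passive optics, loss and squeezers that all receive the data phase $ax_t$. The moments $\langle\hat a_i\hat a_j\rangle$, their conjugates and $\langle\hat a_i^\dagger\hat a_j\rangle$ carry charges $1,-1,0$. Shifting all squeeze angles amounts to a common rotation of the modes, which commutes with passive optics and loss. This gives (2). In particular, the definition covers the register and the classical-light twin of [1, Propositions 1 and 2], without measured feedback or transducer back-action.

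### B. The resolution law

For a finitely supported integer pattern $n$, define its character and its *running charge* by

$$
E_n(x)=\exp\Big(ia\sum_tn_tx_t\Big),\qquad h_t=\sum_{s\ge t}n_s.
$$

The charge of [1] is $q=h_0$. Let $\mathcal W_D$ be the closed span of the characters with $\|h\|_\infty\le D$. With $x_{-1}=0$, summation by parts gives

$$
\sum_tn_tx_t=\sum_th_t(x_t-x_{t-1}).\tag{3}
$$

Thus $h_t$ is the frequency conjugate to the increment at lag $t$.

#### 1. The structure lemma

**Lemma 1 (Running charge).** *Let $D\ge1$.*

**(a)** *Every order-$D$ polynomial in the features of a finite ensemble of covariant machines of depth $a$ lies in $\mathcal W_D$.*

**(b)** *For the single loop at fixed $(\eta,r)$,*

$$
\mathcal W_{D-1}\subseteq\mathcal A_D\subseteq\mathcal W_D.
$$

Proofs are in the Supplementary Information. The class of [1] also allows $r$ to vary. It lies between our $\mathcal A_D$ and $\mathcal W_D$, so the bounds below apply to it as well.

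Part (a) gives the correction mentioned above. The pattern $(n_0,n_1,n_2)=(1,-2,2)$ has total charge one, a positive latest entry and entries of modulus at most two. It is therefore admissible in the sense of [1], and $Dn$ is $D$-assembleable.

Now set $x_0=x_1=0$ and $x_t=y$ for all $t\ge2$. Every element of $\mathcal W_D$ becomes a trigonometric polynomial of degree at most $D$ in $ay$, whereas $E_{Dn}=e^{2iDay}$. So $E_{Dn}$ is not reachable, for any $D\ge1$. The upper inclusion in [1, Theorem 1(I)] is unaffected.

#### 2. Main theorem

Define the *resolution profile*

$$
\rho_t(D)=\min\{1,\ell_t^2/D\},\qquad \ell_t=\log_2(2t+2),
$$

and the variation of a target at that resolution,

$$
\Omega_D(F)=\sup\big\{|F(x)-F(x')|:\ |x_t-x'_t|\le\rho_t(D)\ \text{for all }t\big\}.
$$

A *weighting* is a nonincreasing sequence $\omega_t\in[0,1]$ tending to zero. A *modulus* is a continuous, concave, nondecreasing function $H$ on $[0,\infty)$ with $H(0)=0$. Let $\mathcal F(\omega,H)$ consist of the real functionals satisfying

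$$
|F(x)-F(x')|\le H\Big(\sup_t\omega_t|x_t-x'_t|\Big).
$$

Our hard target splits the last $N^2$ inputs into $N$ consecutive blocks and reports the peak amplitude of the quietest block:

$$
\Phi_N(x)=\min_{0\le j<N}\ \max_{jN\le t<(j+1)N}|x_t|.
$$

We call it the *fade detector*. It is 1-Lipschitz in the maximum norm.

**Theorem 1 (Resolution law).** *Let $D\ge1$, and put $a_*=\min\{a,\pi-a\}$ and $C_a=2+72/a_*$.*

**(I)** *(Approximation by the single loop, at fixed squeezing, over mask ensembles.) Every $F\in C(\mathcal U)$ satisfies*

$$
\operatorname{dist}(F,\mathcal A_D)\le C_a\,\Omega_D(F).
$$

**(II)** *(Explicit gap, for all ensembles of covariant machines of depth $a$.) For $N\ge36$,*

$$
\operatorname{dist}(\Phi_N,\mathcal W_D)\ge\min\Big\{\frac1{31},\ \frac{\ln^2N}{408\,D}\Big\}.
$$

**(III)** *(Matching bounds.) For every weighting $\omega$ and modulus $H$, with $\Delta=\sup_t\omega_t\rho_t(D)$,*

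$$
\frac{H(\Delta)}{4200}\le\sup_{F\in\mathcal F(\omega,H)}\operatorname{dist}(F,\mathcal W_D)\le\sup_{F\in\mathcal F(\omega,H)}\operatorname{dist}(F,\mathcal A_D)\le C_aH(\Delta).
$$

Clause (II) comes from a statement about input statistics.

**Proposition 1 (Indistinguishable sources).** *Let $N\ge36$, $D\ge1$ and*

$$
\epsilon=\min\Big\{\frac1{4\pi},\ \frac{\ln^2N}{170\,D}\Big\}.
$$

*There are probability measures $\mu_0,\mu_1$ on $\mathcal U$ that give the same expectation to every element of $\mathcal W_D$. Under $\mu_1$, $\Phi_N=\epsilon$ almost surely. Under $\mu_0$, $\Phi_N\in\{0,\epsilon\}$ almost surely, and $\Phi_N=0$ with probability at least $5/6$.*

#### 3. Horizon, rates and comparisons

Let $\mathrm{Lip}_L$ be the real functions of $x_0,\dots,x_{L-1}$ that are 1-Lipschitz in the maximum norm.

**Corollary 1 (Memory horizon).** *For $0<\varepsilon\le1/32$, the least order $D\ge1$ at which every $F\in\mathrm{Lip}_L$ is within $\varepsilon$ of $\mathcal A_D$ is*

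$$
\Theta\big(\log^2(2L)/\varepsilon\big).
$$

*Hence, for large $\varepsilon D$, the longest such window has length $\exp\Theta(\sqrt{\varepsilon D})$. The constants depend only on $a$.*

**Corollary 2 (When memory leaves the rate unchanged).** *For $H(u)=u$, the worst error over $\mathcal F(\omega,H)$ is $O(1/D)$ if and only if $\omega_t=O(1/\log^2t)$.*

Every polynomially or exponentially decaying weighting therefore has the rate of a function of one variable.

**Proposition 2 (Two comparison classes).**

**(a)** *The closed span of all characters with $|q|\le D$ approximates every $F\in\mathrm{Lip}_L$ to within $72/(a_*D)$, for every $L$.*

**(b)** *If all features are affine in the input, as with displacement encoding in a linear reservoir, then order-$D$ readout has error at least $L/(L+D)$ on some $F\in\mathrm{Lip}_L$.*

### C. Why the logarithm is squared

The two logarithms in the lower bound have different origins. The first comes from the absence of a phase reference. Shifting a whole interval of inputs excites frequencies of at most $2D$, however long the interval is. The harmonic conjugate of a step of height $\alpha$ is a spike of height about $\alpha\ln N$. Analytic continuation therefore ties a silent block to blocks containing such spikes, with weight $e^{-O(\alpha D)}$.

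The second logarithm comes from repetition. Among $N$ blocks, an event of probability about $1/N$ per block is likely to occur. We may therefore take $\alpha\asymp(\ln N)/D$, which gives spikes of height about $(\ln N)^2/D$.

## III. Discussion

*Scope of the lower bound.* Clause (II) does not depend on the number of modes or masks. By Wick's theorem, it covers linear readout of field moments up to order $2D$ in the zero-mean Gaussian registers above. It also bounds the worst-case root-mean-square error under additive, input-independent Gaussian readout noise, because the mean of an order-$D$ estimator is again an order-$D$ polynomial in the features. It does not cover a second, unmodulated phase reference inside the dynamics, a mixture of encoding depths, or non-Gaussian dynamics.

*Scope of the upper bound.* Low order requires many features. A task-independent set of $R$ real features gives an order-$D$ space of dimension at most $(R+1)^D$. Every sign pattern on $\{-1,1\}^L$ extends to a member of $\mathrm{Lip}_L$, and approximating all of them with error below one requires dimension at least $2^L$. Hence $R\ge2^{L/D}-1$. Theorem 1 describes the full ensemble class studied in [1] and makes no claim of shot efficiency.

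*What remains open.* The constants are not optimized, and clause (II) exceeds the elementary one-variable bound of Sec. S4 only for very long windows. We have not determined the asymptotic constant, or whether the plain peak detector $\max_{t<L}|x_t|$ already needs both logarithms.

## IV. Methods

From [1] we use the model (1) and the idea of separating characters by a base-five mask sweep. The other tools are the Stone–Weierstrass, Plancherel, Hahn–Banach and Riesz theorems, Lipschitz extension, and the maximum principle.

We also use two Gaussian estimates. If $X$ is centred Gaussian with variance at most $s^2$ and $z\ge0$, then

$$
\Pr(|X|>z)\le e^{-z^2/2s^2},\qquad \mathbb E(|X|-z)_+^2\le s^2e^{-z^2/2s^2}.\tag{4}
$$

Both follow by inserting $(z+y)^2\ge z^2+y^2$, for $y\ge0$, into the Gaussian integral. We write $\mathbf 1_I$ for the indicator vector of a set $I$.

## Supplementary Information

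### S1. Proof of the structure lemma

**(a)** Expand a product of $k$ maps (2) as a sum over paths of state indices. Let $h_t$ be the charge of the index occupied just after the symbol at lag $t$. The initial index has charge $h_k=0$. Each path contributes a constant times

$$
\exp\Big(ia\sum_{t<k}(h_t-h_{t+1})x_t\Big),
$$

which is a character with running charge $h_t\in\{-1,0,1\}$. Every feature therefore lies in $\mathcal W_1$, and so does its conjugate. Running charges add under multiplication, which proves (a).

**(b)** The right inclusion is a case of (a). For the left one, unroll the loop at lag zero:

$$
m=\sum_{k\ge1}e_m^\top T(\theta_0)\cdots T(\theta_{k-1})\,b=\sum_hc_h\,e^{in\cdot\varphi}E_n(x).
$$

Here $e_m$ selects the first channel, and $h$ runs over the finitely supported sequences in $\{-1,0,1\}$ with $h_0=1$. The pattern is $n_t=h_t-h_{t+1}$.

Label the channels by their charges. If $h_{k-1}$ is the last nonzero entry of $h$, then

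$$
c_h=\frac{1-\eta}{2(1-\eta\cosh2r)}\prod_{t<k}T(0)_{h_t,h_{t+1}}.
$$

No entry of $T(0)$ vanishes, so $c_h\ne0$. Each absolute row sum of $T(0)$ equals $\eta e^{2r}<1$, so $\sum_h|c_h|<\infty$.

Fix one such path $h^*$, with pattern $n^*$. Average $e^{-in^*\cdot\varphi}m$ over the $5^k$ masks whose first $k$ phases are multiples of $2\pi/5$ and whose other phases vanish. Since $|n_t-n_t^*|\le4$, a path survives exactly when $n_t=n_t^*$ for all $t<k$.

As $k\to\infty$, the sets of survivors other than $h^*$ decrease to the empty set. By absolute summability, the averages converge uniformly to $c_{h^*}E_{n^*}$. Taking conjugates as well, $\mathcal A_1$ contains every character with $\|h\|_\infty\le1$ and $h_0=\pm1$.

Now let $\|h\|_\infty\le D-1$. Choose $D'\in\{D-1,D\}$ with the parity of $h_0$. Write $h_0$ as a sum of $D'$ signs. Write each other $h_t$ as a sum of $D'$ elements of $\{-1,0,1\}$, all zero when $h_t=0$. The character is then a product of $D'$ elements of $\mathcal A_1$, so it lies in $\mathcal A_D$. ∎

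### S2. Proof of clause (I): a band-limited blur on a binary tree

We average the target over a random perturbation of the input. If the density of the perturbation's increments is band-limited, the average has bounded running charge. The task is to keep the partial sums of those increments small.

**Lemma 2 (Tree kernel).** *Let $\kappa\ge2$ be an integer and $M=2^{\kappa-1}$. For $u\in\mathbb R^M$, put $Z(u)=\max_t|u_1+\dots+u_t|$. There is a random vector $U\in\mathbb R^M$ such that*

$$
\mathbb Ee^{ih\cdot U}=0\quad\text{whenever }\|h\|_\infty\ge6,\qquad\text{and}\qquad\mathbb E\big(Z(U)-2\kappa^2\big)_+\le1.
$$

*Proof.* Each index lies in exactly $\kappa$ dyadic subintervals $I$ of $\{1,\dots,M\}$. Each prefix is a disjoint union of at most $\kappa$ of them. Define the positive definite matrix

$$
G=\kappa^{-2}\sum_I\mathbf 1_I\mathbf 1_I^\top,
$$

and let $v_t=\mathbf 1_{\{1,\dots,t\}}$. Cauchy–Schwarz gives $(v_t\cdot u)^2\le\kappa^3u^\top Gu$ for every $u$. Hence

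$$
G_{tt}=1/\kappa,\qquad v_t^\top G^{-1}v_t\le\kappa^3.
$$

Let $\psi_0(u)\propto e^{-u^\top Gu/4}$ have unit $L^2$ norm. Its unitary Fourier transform is $\hat\psi_0(h)\propto e^{-h^\top G^{-1}h}$. The densities $|\psi_0|^2$ and $|\hat\psi_0|^2$ are Gaussian with covariances $G^{-1}$ and $G/4$. Applying (4) for each $t$ and summing gives

$$
\|(Z-2\kappa^2)_+\psi_0\|_2^2\le M\kappa^3e^{-2\kappa}\le0.3,\tag{5}
$$

$$
p:=\int_{\|h\|_\infty>2}|\hat\psi_0|^2\le Me^{-8\kappa}\le e^{-7\kappa}.
$$

We now remove the high frequencies. Put $\chi(h)=\min\{1,(3-\|h\|_\infty)_+\}$, and split $\psi_0=\psi+\psi_1$ with $\hat\psi=\chi\hat\psi_0$. Since $\|v_t\|_\infty=1$, almost everywhere

$$
|\partial_{v_t}\hat\psi_1|\le\mathbf 1_{\{\|h\|_\infty>2\}}\,(1+|Y_t|)\,\hat\psi_0,\qquad Y_t=2v_t^\top G^{-1}h.
$$

Under $|\hat\psi_0|^2$, the variable $Y_t$ is centred Gaussian with variance at most $\kappa^3$. Plancherel and Cauchy–Schwarz give

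$$
\|(v_t\cdot u)\psi_1\|_2^2\le p^{1/2}\big(1+3^{1/4}\kappa^{3/2}\big)^2\le3\kappa^3e^{-7\kappa/2}.
$$

Summing over $t$ and using the numerical bound in (5), we get

$$
\|Z\psi_1\|_2^2\le0.9\,e^{-3\kappa/2}\le0.05.
$$

Therefore $\|(Z-2\kappa^2)_+\psi\|_2\le\sqrt{0.3}+\sqrt{0.05}<0.8$, while $\|\psi\|_2^2\ge1-p>0.99$.

Give $U$ the density $|\psi|^2/\|\psi\|_2^2$. The second claim follows by Cauchy–Schwarz. The characteristic function of $U$ is a multiple of the autocorrelation of $\hat\psi$, and $\hat\psi$ vanishes outside $(-3,3)^M$. This proves the first claim. ∎

*Step 1: one perturbation for all lags.* Divide the lags into consecutive epochs $j=1,2,\dots$ of lengths $2^{2^j-1}$. On epoch $j$, use an independent vector from Lemma 2 with $\kappa=2^j$. Write $Z_j$ for its maximum and $V_j=(Z_j-2\cdot4^j)_+$. Concatenate the vectors into $(U_t)_{t\ge0}$ and set

$$
\xi_t=\frac6D\sum_{s\le t}U_s.
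$$

For $t$ in epoch $j$,

$$
\Big|\sum_{s\le t}U_s\Big|\le\sum_{i\le j}Z_i\le4^j\Big(\frac83+\sum_{i\ge1}4^{-i}V_i\Big).
$$

The bracket has mean at most $3$. Also $2^j\le2\ell_t$. This is immediate for $j=1$, and for $j\ge2$ it follows from $t\ge2^{2^{j-1}-1}$. So there is a single random variable $\Lambda$ with

$$
|\xi_t|\le\Lambda\,\ell_t^2/D\quad\text{for all }t,\qquad\mathbb E\Lambda\le72.\tag{6}
$$

By (3), $n\cdot\xi=(6/D)\,h\cdot U$. Independence of the epochs then gives

$$
\mathbb Ee^{in\cdot\xi}=0\quad\text{whenever }\|h\|_\infty\ge D.\tag{7}
$$

*Step 2: the average is reachable.* Let $\lambda:\mathbb R/2\pi\mathbb Z\to[-1,1]$ equal $\theta/a$ on $[-a,a]$ and be linear on the complementary arc. It is $1/a_*$-Lipschitz. Define

$$
\tilde F(\theta)=F\big((\lambda(\theta_t))_t\big),\qquad g(x)=\mathbb E\tilde F(ax+\xi).
$$

The function $\tilde F$ is continuous on the infinite torus, so it is a uniform limit of trigonometric polynomials. The map $\tilde F\mapsto g$ is a contraction in the uniform norm, and it sends $e^{in\cdot\theta}$ to $(\mathbb Ee^{in\cdot\xi})E_n$. By (7) and Lemma 1,

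$$
g\in\mathcal W_{D-1}\subseteq\mathcal A_D.
$$

*Step 3: the error.* Put $x'_t=\lambda(ax_t+\xi_t)$. By (6),

$$
|x'_t-x_t|\le\min\{2,\ \Lambda\ell_t^2/(a_*D)\}.
$$

Divide the segment from $x$ to $x'$ into $\max\{2,\lceil\Lambda/a_*\rceil\}$ equal pieces. On each piece, coordinate $t$ moves by at most $\rho_t(D)$. Hence

$$
|F(x')-F(x)|\le(2+\Lambda/a_*)\,\Omega_D(F).
$$

Taking expectations proves clause (I). ∎

### S3. Proof of clause (II): an analytic disc hides a silent block

We first bound a readout's value on a silent block by its values on blocks that are not silent. Duality converts this bound into two distributions on one block. Independent repetition then gives Proposition 1.

*Step 1: growth away from an arc.* We need a Bernstein–Walsh inequality with a constant independent of $a$.

**Lemma 3.** *If $P(\gamma)=\sum_{|k|\le d}c_ke^{iak\gamma}$, then for real $y$,*

$$
|P(iy)|\le e^{4.5\,d|y|}\max_{-1/2\le\gamma\le1/2}|P(\gamma)|.
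$$

*Proof.* Let $\mathcal G(z)=\ln|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$. It is even and continuous, vanishes on that interval, and is harmonic elsewhere. Put

$$
z(\gamma)=\frac{\sin(a\gamma/2)}{\sin(a/4)}.
$$

The function $\ln|P(\gamma)|-2d\,\mathcal G(z(\gamma))$ has period $2\pi/a$ and is subharmonic off the translates of $[-\frac12,\frac12]$ by that period. It is bounded above, because $\mathcal G(z(\gamma))=\frac a2|\operatorname{Im}\gamma|+O(1)$.

As a function of $e^{ia\gamma}$, it therefore extends subharmonically across $0$ and $\infty$. By the maximum principle, it is at most the maximum of $\ln|P|$ on $[-\frac12,\frac12]$. Finally, $c\sinh s\le\sinh(cs)$ for $c\ge1$ and $s\ge0$, so

$$
\mathcal G(z(iy))=\operatorname{arsinh}\frac{\sinh(a|y|/2)}{\sin(a/4)}\le\frac{a|y|}{2\sin(a/4)}\le\frac{\pi|y|}{\sqrt2}.
$$

The claim follows from $\sqrt2\,\pi<4.5$. ∎

*Step 2: the disc.* Let $\mathcal P$ be the span of the functions $\exp(ia\sum_{j<N}n_jx_j)$ on $\mathbb C^N$ whose integer patterns satisfy $|\sum_{j\in I}n_j|\le2D$ for every interval $I$ of indices. For $\epsilon>0$, put

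$$
K=\{x\in[-1,1]^N:\ \|x\|_\infty\ge\epsilon\}.
$$

**Lemma 4 (One block).** *If $N\ge36$ and $0<\epsilon\le1/(4\pi)$, then every $g\in\mathcal P$ satisfies*

$$
|g(0)|\le\exp\Big(\frac{170\,D\epsilon}{\ln N}\Big)\max_K|g|.
$$

*Proof.* Put $w=\pi/(2N)$ and $\alpha=2\pi\epsilon/\ln N$. The function

$$
f(\zeta)=\frac4\pi\sum_{k\ge1\text{ odd}}\frac{\sin kw}{kw}\,\frac{\zeta^k}{k}
$$

is holomorphic in the unit disc and continuous on its closure, with $f(0)=0$. Its boundary value $f(e^{i\tau})$ is the average, over $s\in[\tau-w,\tau+w]$, of the $L^2$ function

$$
\frac4\pi\sum_{k\ge1\text{ odd}}\frac{e^{iks}}k=\frac2\pi\ln\Big|\cot\frac s2\Big|+i\operatorname{sgn}(\sin s).\tag{8}
$$

Define a disc in $\mathbb C^N$ by

$$
X_j(\zeta)=\alpha f(\zeta e^{2iwj}),\qquad0\le j<N.
$$

Since $X(0)=0$, the maximum modulus principle gives a real $\tau$ with $|g(0)|\le|g(X(e^{i\tau}))|$. Write $X(e^{i\tau})=p+iy$ with $p,y$ real.

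The averaging windows $[\tau+(2j-1)w,\ \tau+(2j+1)w)$ tile a half-open interval of length $\pi$. Exactly one of them, with index $j^*$, contains a multiple $s^*$ of $\pi$. Partition the indices into

$$
I_1=\{j<j^*\},\qquad I_2=\{j^*\},\qquad I_3=\{j>j^*\}.
$$

We establish three properties of $p$ and $y$.

(i) *The imaginary part has at most three levels.* The sign in (8) is constant on each side of $s^*$. Hence $y=\sum_{\nu=1}^3y^{(\nu)}\mathbf 1_{I_\nu}$ with $|y^{(\nu)}|\le\alpha$.

(ii) *The real part is small.* The function $\big|\ln|\cot(s/2)|\big|$ decreases with the distance from $s$ to $\pi\mathbb Z$. Its average over a window is therefore largest when the window is centred on a multiple of $\pi$. Thus

$$
|p_j|\le\frac{2\alpha}{\pi w}\int_0^w\ln\frac2s\,ds=\frac{2\alpha}\pi\ln\frac{4eN}\pi\le\alpha\ln N\le\frac12.
$$

(iii) *The real part varies by at least $2\epsilon$ within one of the intervals.* One of $I_1,I_3$ has at least $\lfloor N/2\rfloor$ elements. On its windows, the real part of (8) equals $\pm\frac2\pi\ln\cot(|s-s^*|/2)$, with a fixed sign.

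On the window adjacent to $j^*$ we have $|s-s^*|\le2\pi/N$. On the window $\lfloor N/2\rfloor$ places away we have $|s-s^*|\ge\pi/3$. The corresponding entries of $p$ therefore differ by at least

$$
\frac{2\alpha}\pi\ln\frac{\cot(\pi/N)}{\sqrt3}\ge\frac{2\alpha}\pi\ln\frac N6\ge\frac\alpha\pi\ln N=2\epsilon.
$$

Now consider

$$
P(\gamma_1,\gamma_2,\gamma_3)=g\Big(p+\sum_\nu\gamma_\nu\mathbf 1_{I_\nu}\Big).
$$

By the definition of $\mathcal P$, this is a trigonometric polynomial of degree at most $2D$ in each $a\gamma_\nu$.

For $\gamma\in[-\frac12,\frac12]^3$, property (ii) keeps the argument of $g$ in $[-1,1]^N$. The two entries in (iii) receive the same shift, so one of them has modulus at least $\epsilon$. The argument therefore lies in $K$.

Apply Lemma 3 in each variable and use (i):

$$
|g(0)|\le|P(iy^{(1)},iy^{(2)},iy^{(3)})|\le e^{27D\alpha}\max_K|g|.
$$

Since $54\pi<170$, the lemma follows. ∎

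*Step 3: two distributions on one block.* Take $\epsilon$ as in Proposition 1. Lemma 4 gives $|g(0)|\le N\max_K|g|$ for all $g\in\mathcal P$.

On real inputs, $\mathcal P$ is closed under conjugation. Apply Hahn–Banach and Riesz to its real-valued members. We obtain a real signed measure $\sigma$ on $K$ with

$$
\|\sigma\|\le N,\qquad g(0)=\int g\,d\sigma\quad(g\in\mathcal P).
$$

Write $\sigma=\sigma_+-\sigma_-$ for its Jordan decomposition. Taking $g=1$ shows that

$$
S:=\sigma_+(K)=1+\sigma_-(K)\le\frac{N+1}2.
$$

Thus $\nu_1=\sigma_+/S$ and $\nu_0=(\delta_0+\sigma_-)/S$ are probability measures that agree on $\mathcal P$. The first is supported on $K$. The second is supported on $K\cup\{0\}$ and gives the silent block probability at least $2/(N+1)$.

*Step 4: repetition.* For $i=0,1$, define $\mu_i$ as follows. Fix every input of the first block at $\epsilon$. Draw the other $N-1$ blocks independently from $\nu_i$. Set all older inputs to zero.

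If a pattern has $\|h\|_\infty\le D$, its sum over any interval is a difference of two running charges and has modulus at most $2D$. Its character therefore factors over the blocks into members of $\mathcal P$. It has the same expectation under $\mu_0$ and $\mu_1$, and this equality extends to $\mathcal W_D$ by linearity and continuity.

Under either measure, $\Phi_N$ equals $0$ if some block is silent and $\epsilon$ otherwise. Under $\mu_1$, no block is silent. Under $\mu_0$, the probability that none is silent is at most

$$
\Big(1-\frac2{N+1}\Big)^{N-1}\le e^{-70/37}<\frac16.
$$

This proves Proposition 1. For every $g\in\mathcal W_D$, it follows that

$$
2\|\Phi_N-g\|_\infty\ge\int\Phi_N\,d\mu_1-\int\Phi_N\,d\mu_0\ge\frac56\epsilon.
$$

Since $5/(48\pi)>1/31$ and $170\cdot12/5=408$, clause (II) follows. ∎

### S4. Proof of clause (III) and the corollaries

*Upper bounds.* Every $F\in\mathcal F(\omega,H)$ is continuous and has $\Omega_D(F)\le H(\Delta)$. Clause (I) gives the last inequality of (III), and Lemma 1 gives the middle one.

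*Lower bound.* Write $\mathcal E$ for the supremum of $\operatorname{dist}(F,\mathcal W_D)$ over $\mathcal F(\omega,H)$. Concavity makes $H$ subadditive and gives $H(cu)\ge cH(u)$ for $0\le c\le1$.

Fix a lag $t$ and put $N=\lfloor\sqrt{t+1}\rfloor$. If $F_0\in\mathrm{Lip}_{t+1}$ is nonnegative, then $H(\omega_tF_0)\in\mathcal F(\omega,H)$, because $\omega$ is nonincreasing.

Suppose first that $N\ge36$, and take $F_0=\Phi_N$. Proposition 1 gives $\mathcal E\ge\frac5{12}H(\omega_t\epsilon)$. Also

$$
\ell_t\le\log_2\big(2(N+1)^2\big)\le3.2\ln N,
$$

so $\epsilon\ge\rho_t(D)/1741$. Hence $\mathcal E\ge H(\omega_t\rho_t(D))/4200$.

Suppose now that $N<36$. Take $4D+2$ equally spaced points in $[-1,1]$, including the endpoints. Let $F_0(x)$ be the distance from $x_0$ to the set consisting of every second point. At the grid points, $H(\omega_tF_0)$ alternates between $0$ and $H_*=H(2\omega_t/(4D+1))$.

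With the other inputs fixed, the real part of any $g\in\mathcal W_D$ is a trigonometric polynomial of degree at most $2D$ in $ax_0$. An error below $H_*/2$ would give $\operatorname{Re}g-H_*/2$ at least $4D+1$ sign changes within one period, which is impossible. Therefore

$$
\mathcal E\ge\frac12H\Big(\frac{2\omega_t}{4D+1}\Big).\tag{9}
$$

Here $\ell_t^2<129$, so the right side is at least $H(\omega_t\rho_t(D))/646$.

Taking the supremum over $t$ proves clause (III). ∎

*Corollary 1.* The upper bound follows from clause (I). For $L\ge36^2$, the lower bound follows from clause (II) with $N=\lfloor\sqrt L\rfloor$, since $\varepsilon<1/31$. For smaller $L$, (9) gives $\varepsilon\ge1/(4D+1)$. ∎

*Corollary 2.* By clause (III), the error is $O(1/D)$ exactly when

$$
\sup_D\sup_t D\,\omega_t\rho_t(D)=\sup_t\omega_t\ell_t^2<\infty.\qquad∎
$$

### S5. Proof of the comparisons

**(a)** Repeat Step 2 of Sec. S2 with the same perturbation $\xi_0$ at every lag. A character of charge $q$ is multiplied by $\mathbb Ee^{iq\xi_0}$, which vanishes for $|q|\ge D$. By (6), the error on $\mathrm{Lip}_L$ is at most $\mathbb E|\xi_0|/a_*\le72/(a_*D)$.

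**(b)** This is the classical checkerboard argument. With older inputs set to zero, the readout is a polynomial of total degree at most $D$ in $L$ variables. Let $k=\lfloor D/L\rfloor+1$, and assign checkerboard values $\pm1/k$ to the grid of spacing $2/k$ in $[-1,1]^L$. These values are 1-Lipschitz, so they extend to some $F\in\mathrm{Lip}_L$.

The mixed finite difference of order $k$ in every variable annihilates the readout, because $kL>D$. Its coefficients have the checkerboard signs. The uniform error is therefore at least $1/k\ge L/(L+D)$. ∎
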